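\documentclass[authoryear]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm d}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}
\begin{frontmatter}
\title{When Is $\varepsilon$-Greedy Risk Averse?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
The $\varepsilon$-Greedy algorithm is known to favor a sure payoff over symmetric, continuous lotteries with the same mean. We classify its long-run behavior for arbitrary finite-variance payoffs and every vanishing, non-summable exploration rate. If some optimal action is deterministic, the risky actions are chosen with vanishing probability, whatever their distributions. If none is, the outcome depends on the series $\sum_t t^{-3/2}(\varepsilon_1+\dots+\varepsilon_t)^{1/2}$. When it diverges, the limiting probability of each optimal action is proportional to the inverse of its variance. When it converges, the algorithm locks in on a random optimal action, and there are problems in which it selects a mean-preserving spread with probability arbitrarily close to one. Hence $\varepsilon$-Greedy is risk averse if and only if the series diverges. This holds for $\varepsilon_t=(\log t)^{-2}$ and fails for every polynomially decaying rate.
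\end{abstract}
\end{frontmatter}

\section{Introduction}
A lender or a platform that learns by trial observes only the options it tries. An option that has looked good is tried again, so an error in its favor is soon corrected. An option that has looked bad is set aside, and the error stays. Since noisy options produce larger errors, a rule that merely compares average payoffs can act as if it disliked risk.

\citet[Theorem~1]{HN24} establish this for $\varepsilon$-Greedy with exploration rates satisfying $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. They show that a deterministic dominant action is chosen with probability tending to one, provided the other payoffs are symmetric, continuous and sub-Gaussian. In most applications, however, no option is free of risk. For that case they report simulations, which suggest a partial preference for the safer option.

As an example, let one action pay $\pm1$ and another $\pm2$, each with equal odds. Our results show that under $\varepsilon_t=1/\log t$ the first is chosen with probability tending to $4/5$, whatever happened in the early rounds. Under $\varepsilon_t=1/t$ the algorithm instead commits to one of the two at random.

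Our first result, Theorem~\ref{thm:main}, keeps the assumptions of Haupt and Narayanan on the exploration rate and replaces all of their assumptions on payoffs by finite variance. It extends their conclusion to every problem with a deterministic optimal action, and gives the limit law of the number of times each risky optimal action is taken. For all other problems it finds the exact boundary between two regimes: choice in proportion to inverse variance, and lock-in. Our second result, Theorem~\ref{thm:reversal}, shows that for every exploration rate in the lock-in regime the preference for safety can be almost completely reversed. Together they give a necessary and sufficient condition for risk aversion.

\subsection*{Related literature}
The closest work is \citet{HN24}, from which we take the question, the notion of risk aversion, and the view of an action's cumulative payoff as a random walk that slows down when it is behind. \citet{HN26} apply the phenomenon to recommendation. We know of no earlier result that identifies the limiting choice probabilities of $\varepsilon$-Greedy among risky actions with equal means and unequal variances, or the threshold for lock-in.

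That adaptive sampling penalizes noisy options is known in behavioral research as the hot stove effect; see \citet{March96}, \citet{DM01} and \citet{Denrell07}. \citet{OS13} characterize learning rules that, in expectation, shift probability towards safer actions.

A second literature studies bandits with tied actions. UCB splits its samples evenly \citep{KZ21}. For Thompson sampling with a common noise level, \citet{Han26} describes the limiting shares through the invariant law of a diffusion. \citet{ZJM20} and \citet{PK25} show that the allocations of batched versions of $\varepsilon$-Greedy do not concentrate.

Our method builds on the analysis of the greedy algorithm without exploration. There it is an established idea to judge an action by the lowest value its running average will ever take \citep{BHJK20,JLP21,ZLW26}; see also \citet{HR26} on lock-in. We restart this minimum at the current sample size and compute how often exploration changes the resulting ranking. The computation uses an identity of \citet{Spitzer56} and a truncation argument in the manner of \citet{FKK66}. Related small-drift asymptotics appear in \citet{Wachtel09}.

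\subsection*{Outline}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states and proves the classification. Section~\ref{sec:reversal} shows how risk aversion fails under lock-in, and Section~\ref{sec:scope} discusses the scope of the results. The appendix proves two lemmas on a single random walk.

\section{Model}\label{sec:model}
There is a finite set $A$ of $K\ge2$ actions. Action $a$ has reward distribution $F_a$, with mean $\mu_a$ and variance $\sigma_a^2<\infty$. It is \emph{deterministic} if $\sigma_a=0$, and \emph{optimal} if it lies in $A^*=\operatorname{arg\,max}_a\mu_a$. The $n$-th time $a$ is taken it pays $\xi_a(n)\sim F_a$, and all rewards are independent. Put
\[
S_a(n)=\xi_a(1)+\dots+\xi_a(n),\qquad m_a(n)=S_a(n)/n .
\]
Let $a_t$ be the action of round $t$, and $N_a(t)$ the number of rounds up to $t$ in which $a$ is taken.

\begin{definition}[$\varepsilon$-Greedy]
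In the first $K$ rounds each action is taken once, and we set $\varepsilon_t=0$ there. In round $t>K$, with probability $\varepsilon_t$ the algorithm \emph{explores} and draws $a_t$ uniformly from $A$. Otherwise it \emph{exploits} and takes an action with the largest \emph{statistic} $m_a(N_a(t-1))$, breaking ties by a fresh uniformly random ordering of $A$.
\end{definition}

We call the algorithm's own random draws the \emph{coins}. They are independent of the rewards. The $\sigma$-field $\mathcal F_t$ is generated by the coins and rewards of the first $t$ rounds. Let $M_a(t)$ count the exploration rounds up to $t$ that select $a$, and let $M(t)=\sum_aM_a(t)$. These counts depend only on the coins. Define
\[
E_t=\E M_a(t)=\frac1K\sum_{u\le t}\varepsilon_u,\qquad
\Lambda_s=\sum_{t\ge s}\frac{\sqrt{E_t}}{t^{3/2}},\qquad \Lambda=\Lambda_1 .
\]
Throughout, $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Thus $E_t\to\infty$, $E_t/t\to0$, and $M_a(t)/E_t\to1$ in probability.

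Write $F_a\succ F_b$ if $F_b\ne F_a$ is a mean-preserving spread of $F_a$. This is strict second-order stochastic dominance at equal means, and it implies $\sigma_a<\sigma_b$.

\begin{definition}
An algorithm is \emph{risk averse} if, in every problem, $F_a\succ F_b$ implies
$\lim_t\P[a_t=a]\ge\lim_t\P[a_t=b]$, with strict inequality unless both limits are zero.
\end{definition}

This is the notion of \citet{HN24}, with an exception added for pairs that are both abandoned, such as two suboptimal actions.

\section{Long-run choices of epsilon-Greedy}\label{sec:main}
\begin{theorem}\label{thm:main}
Let $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$, and let all rewards have finite variance.
\begin{enumerate}[label=(\alph*)]
\item Suppose that some optimal action is deterministic. Then $a_t$ is a deterministic optimal action with probability tending to one. For every non-deterministic optimal $b$,
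\[
\P\big[E_t/N_b(t)\le v\big]\to\tfrac2\pi\arcsin\sqrt v,\qquad 0\le v\le1 .
\]
\item Suppose that no optimal action is deterministic and $\Lambda=\infty$. Then for every $a\in A^*$,
\[
\P[a_t=a]\to w_a:=\frac{\sigma_a^{-2}}{\sum_{b\in A^*}\sigma_b^{-2}} .
\]
The same limit holds conditionally on any event $H\in\mathcal F_T$ of positive probability, for any fixed $T$.
\item Suppose that no optimal action is deterministic and $\Lambda<\infty$. Then there is a random action $W\in A^*$ such that $\P[a_t=W]\to1$. Moreover, $\P[W=a]>0$ for every $a\in A^*$.
\end{enumerate}
\end{theorem}

The three cases are exhaustive, and the exploration rate need not be monotone. Part (a) contains Theorem~1 of \citet{HN24}. Parts (b) and (c) show that its remaining hypothesis cannot be removed: when there are several optimal actions, one of them has limiting probability one if and only if exactly one of them is deterministic.

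The intuition for (b) and (c) is as follows. At a late time $t$, one action $a$ holds almost all the data, and its average will at worst fall about $x=\sigma_a/\sqrt t$ below the mean. A rival $b$ is sampled only through exploration while its average is below that level. Measured from that level, its cumulative reward is a random walk with drift $x$. The chance that $E_t$ forced samples carry it past all its bad stretches is of order $x\sqrt{E_t}/\sigma_b$. So $b$ displaces $a$ at a rate proportional to
\[
\frac{\sigma_a}{\sigma_b}\cdot\frac{\mathrm d\sqrt{E_t}}{\sqrt t}.
\]
The second factor has finite total mass exactly when $\Lambda<\infty$. The first is in detailed balance with the weights $\sigma_a^{-2}$. The rest of this section makes this rigorous.

\subsection{Reductions and notation}
Subtracting a constant from all rewards, we take the optimal mean to be zero. Almost surely every action is explored infinitely often. By the strong law, only optimal actions maximize the statistic from some round on.

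For $T_0\ge K$, let the \emph{restricted algorithm} use the same coins and rewards but exploit only within $A^*$ after round $T_0$. Its whole path agrees with that of $\varepsilon$-Greedy with probability tending to one as $T_0\to\infty$. We therefore work with the restricted algorithm for a fixed $T_0$, with $T_0\ge T$ in part (b), and return to the original at the end. It takes suboptimal actions at most $T_0+M(t)$ times up to round $t$.

Constants $C$ may depend on the problem, the exploration rate and $T_0$. We write $O_P$ and $o_P$ for orders in probability. Such a bound holds \emph{on an event} if it holds after multiplication by the event's indicator.

For $a\in A^*$ define
\[
Y_a(n)=\sup_{j\ge n}\big(-m_a(j)\big),\qquad Y_{a,t}=Y_a(N_a(t)),\qquad X_t=\min_{a\in A^*}Y_{a,t}.
\]
Thus $-Y_{a,t}$ is the lowest value that the statistic of $a$ will take from time $t$ on, and $Y_a(n)$ is non-increasing in $n$. If no optimal action is deterministic, the \emph{incumbent} $I_t$ is the unique minimizer of $Y_{a,t}$; it is undefined if there is a tie. Note that $I_t$ depends on future rewards. If some optimal action is deterministic, we fix one such action and let $I_t$ equal it for all $t$. When $I_t$ is defined, the \emph{challengers} at $t$ are the non-deterministic optimal actions other than $I_t$.

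For a non-deterministic optimal $b$, and for $z\in\mathbb R$, $x>0$ and $M\ge0$, put
\[
U_b(n)=\#\{1\le j\le n:S_b(j)<0\},\qquad
g_b(z,x,M)=\P\big[\#\{n\ge0:z+S_b(n)+xn<0\}\le M\big].
\]
The function $g_b$ is non-decreasing in each argument. Lemmas~\ref{lem:walk} and~\ref{lem:escape} in the appendix contain what we need about $Y_b$, $U_b$ and $g_b$. In particular, $Y_b(n)$ is positive and its supremum is attained, and
\begin{equation}\label{eq:g}
\E Y_b(n)^2\le4\sigma_b^2/n,\qquad g_b(z,x,M)\le Cx\big(\sqrt{M+1}+z^+\big).
\end{equation}
We say that $b$ \emph{leaves index $n$} in the round in which $N_b$ goes from $n$ to $n+1$.

\subsection{The incumbent rarely changes}
In this subsection no optimal action is deterministic. Let $K\le t\le t'$. Given $a\in A^*$, put for every other optimal $b$
\[
\Gamma_b=\#\{n\ge N_b(t):m_b(n)<-Y_{a,t}\}.
\]
Then $I_t=a$ if and only if $\Gamma_b\ge1$ for all such $b$. When $I_t=a$, we say that $b$ \emph{threatens} on $[t,t']$ if $\Gamma_b\le M_b(t')-M_b(t)$. Let $\mathcal G_{a,t}$ be generated by $\mathcal F_t$, all coins and all rewards of $a$. Put $V=X_t\sqrt{M(t')-M(t)+1}$.

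\begin{lemma}\label{lem:threat}
\begin{enumerate}[label=(\roman*)]
\item If $I_t=a$ and $b\ne a$ does not threaten, then $Y_{b,u}>X_t\ge Y_{a,u}$ for all $u\in[t,t']$.
\item For $H\in\mathcal G_{a,t}$,
\[
\P[H,\,I_t=a,\,b\text{ threatens}]\le\E\big[g_b(0,X_t,M_b(t')-M_b(t));\,H,\,I_t=a\big]\le C\,\E[V;\,H,\,I_t=a].
\]
The probability that two actions threaten is at most $C\,\E[V\min(V,1)]$.
\item $\E X_t^2\le C/t$ and $\P[I_t\text{ is undefined}]\le C/\sqrt t$. For every event $\Omega$,
\[
\E[V;\Omega]\le C\,\P[\Omega]^{1/4}\sqrt{(E_{t'}+1)/t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) From time $t$ on, the statistic of $a$ is at least $-X_t$. Hence $b$ can leave an index counted by $\Gamma_b$ only through exploration. If $b$ does not threaten, it has not left all of these indices by time $t'$.

(ii) Condition on $\mathcal G_{a,t}$. Then $x=Y_{a,t}$ and the exploration counts are known, while the unobserved rewards of the other actions are independent with their original laws. In particular the $\Gamma_b$ are independent. At the first index $n$ counted by $\Gamma_b$ we have $S_b(n)+xn<0$. The strong Markov property and monotonicity of $g_b$ give
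\[
\P[1\le\Gamma_b\le M\mid\mathcal G_{a,t}]\le\P[\Gamma_b\ge1\mid\mathcal G_{a,t}]\;g_b(0,x,M).
\]
Multiply by $\P[\Gamma_c\ge1\mid\mathcal G_{a,t}]$ for the remaining optimal $c\neq a$, integrate over $H$, and use \eqref{eq:g}. For two threats, apply the inequality to both actions and use $g_bg_c\le\min(CV,1)^2$.

(iii) If $T_0+M(t)\le t/2$, some optimal action has been taken at least $t/(2K)$ times, so $X_t\le\max_aY_a(\lceil t/(2K)\rceil)$. The complementary event depends only on the coins and has probability at most $C/t$ by Chebyshev's inequality. On it, $X_t\le\max_aY_a(1)$. Now \eqref{eq:g} gives $\E X_t^2\le C/t$.

For ties, argue as in (ii), stopping at the first $n\ge N_b(t)$ with $m_b(n)\le-x$. This gives
\[
\P[Y_{b,t}=x\mid\mathcal G_{a,t}]\le\P[Y_{b,t}\ge x\mid\mathcal G_{a,t}]\;g_b(0,x,0).
\]
So $a$ and $b$ are both minimizers with probability at most $C\,\E X_t$. The last claim is H\"older's inequality with exponents $2,4,4$.
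\end{proof}

Applying the lemma on the intervals $[2^js,2^{j+1}s]$, cut off at $t$, we obtain for large $s$ and $s\le t\le\infty$
\begin{equation}\label{eq:dyadic}
1-\P\big[I_u\text{ is defined and constant for }s\le u\le t\big]\le C\sum_{j\ge0}\sqrt{\frac{E_{\min(t,2^{j+1}s)}}{2^js}} .
\end{equation}
For finite $t$ the sum is at most $4\sqrt{E_t/s}$. For $t=\infty$ it is at most $4\Lambda_s$, because
\begin{equation}\label{eq:block}
\sqrt{E_{2v}/v}\le4\sum_{2v\le u<4v}\sqrt{E_u}\,u^{-3/2}.
\end{equation}

\subsection{Challengers are rarely chosen}
The next lemma holds whether or not there is a deterministic optimal action.

\begin{lemma}\label{lem:challenger}
On the event that $b$ is a challenger at $t$,
\[
\text{(i) }\ N_b(t)=O_P(E_t),\qquad\qquad\text{(ii) }\ U_b(N_b(t))=E_t+o_P(E_t).
\]
Moreover, (iii) the probability that $a_{t+1}$ is a challenger at $t$ tends to zero.
\end{lemma}

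\begin{proof}
(i) If an optimal action is deterministic, $b$ leaves an index with $S_b(n)<0$ only through exploration. So $U_b(N_b(t))\le M_b(t)+1$. The claim follows because $U_b(n)/n$ converges in distribution to a positive variable, by Lemma~\ref{lem:walk}(iii).

Otherwise fix an integer $L$ and let $s=\lceil LE_t\rceil$, which is below $t$ for large $t$. By Lemma~\ref{lem:threat}, outside an event of probability $C/\sqrt L$, the incumbent $I_s$ is defined and no action threatens on $[s,t]$. Every challenger then satisfies $Y_{b,t}>X_s\ge\min_aY_a(s)$. So $N_b(t)\ge Ls$ implies $Y_b(Ls)>\min_aY_a(s)$. By Lemma~\ref{lem:walk}(i), the probability of this vanishes as $t\to\infty$ and then $L\to\infty$. This proves (i). It also shows that, when no optimal action is deterministic,
\begin{equation}\label{eq:share}
N_a(t)=t-O_P(E_t)\quad\text{on }\{I_t=a\}.
\end{equation}

(ii) Fix $a\ne b$ and work on $\{I_t=a\}$. Since $E_u/u\to0$, we can choose $s=s(t)<t$ with $s/E_t\to\infty$ and $E_s/E_t\to0$. We have $I_s=I_t$ with probability tending to one, by definition or by \eqref{eq:dyadic}. So (i) gives $N_b(s)=o_P(E_t)$.

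Let $R=\sup_{u\ge s}|m_a(N_a(u))|$. If $a$ is deterministic, $R=0$. Otherwise $R=O_P(s^{-1/2})$, by \eqref{eq:share} and Lemma~\ref{lem:walk}(i). In both cases
\begin{equation}\label{eq:R}
R\,N_b(t)=o_P\big(\sqrt{E_t}\big).
\end{equation}
Call an index $n\in[N_b(s),N_b(t))$ \emph{low} if $m_b(n)<-R$, \emph{high} if $m_b(n)>R$, and \emph{middle} otherwise. By \eqref{eq:R}, part (i) and Lemma~\ref{lem:walk}(ii), there are $o_P(E_t)$ middle indices. Hence $U_b(N_b(t))$ equals the number of low indices up to $o_P(E_t)$.

Every low index is left through exploration. Every high index is left in a round belonging to
\[
\mathcal R=\{u>s:m_b(N_b(u-1))>m_a(N_a(u-1))\}.
\]
Each round in $\mathcal R\cap(s,t]$ either explores or takes a challenger at $t$. So there are $O_P(E_t)$ such rounds. Whether $u\in\mathcal R$ is known before round $u$. The expected number of explorations among the first $\lceil LE_t\rceil$ rounds of $\mathcal R$ is therefore at most $\lceil LE_t\rceil\sup_{u>s}\varepsilon_u=o(E_t)$, for each fixed $L$. Thus only $o_P(E_t)$ high indices are left through exploration. It follows that the number of low indices is $M_b(t)-M_b(s)+o_P(E_t)=E_t+o_P(E_t)$.

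(iii) If $b$ is exploited in round $t+1$, then $S_b(N_b(t))\ge-R\,N_b(t)$. By (ii), \eqref{eq:R} and Lemma~\ref{lem:walk}(iii), this has vanishing probability on $\{I_t=a\}$. Finally, $\varepsilon_{t+1}\to0$.
\end{proof}

\subsection{The rate at which the incumbent changes}
Assume again that no optimal action is deterministic. Fix $\rho\in(1,2]$ and $H\in\mathcal F_T$. We divide time according to the amount of exploration:
\[
t_k=\min\{t:E_t\ge\rho^k\},\qquad\lambda_k=\sqrt{\rho^k/t_k},\qquad h_k=(\sqrt\rho-1)\lambda_k .
\]
Then $E_{t_k}=\rho^k+O(1)$, $h_k\to0$ and $h_{k+1}\le\sqrt\rho\,h_k$. For distinct optimal $a,b$ put
\[
p_k(a)=\P[H,\,I_{t_k}=a],\qquad J_k(a,b)=\P[H,\,I_{t_k}=a,\,I_{t_{k+1}}=b],\qquad q_{ab}=\frac4\pi\,\frac{\sigma_a}{\sigma_b}.
\]

\begin{proposition}\label{prop:rate}
As $k\to\infty$,
\[
q_{ab}\,p_k(a)\,\frac{h_{k+1}}{\sqrt\rho}-o(h_k)\le J_k(a,b)\le q_{ab}\,p_k(a)\,h_k+o(h_k).
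\]
\end{proposition}

\begin{proof}
Write $r=\rho^k$, $t=t_k$, $t'=t_{k+1}$ and $\lambda=\lambda_k$. The event to be estimated has probability $O(\lambda)$, so every error must be small relative to $\lambda$. Fix $\gamma\in(0,(\rho-1)/8)$ and $L\ge1$, and put $\ell=\lceil Lr\rceil$.

\emph{Step 1: separating the past from the incumbent's future.} Take $s=\lceil\delta r\rceil$ with $\delta>0$ fixed. The $j$-th term in \eqref{eq:dyadic} is at most
\[
\min\Big\{\big(2\sup_{u\ge s}E_u/u\big)^{1/2},\ \big(E_t/(2^j\delta r)\big)^{1/2}\Big\},
\]
so the sum tends to zero by dominated convergence. Letting $\delta$ decrease slowly, we find $s=s_k\to\infty$ with $s=o(r)$ and $\P[I_s=I_t=I_{t'}]\to1$. Put $D=H\cap\{N_a(s)>s/2\}$. By \eqref{eq:share}, $D$ differs from $H\cap\{I_t=I_{t'}=a\}$ by an event of vanishing probability. In particular $\P[D]=p_k(a)+o(1)$.

For $n>s$ let $\widetilde Y(n)=\sup_{j\ge n}(S_a(s)-S_a(j))/j$, and define
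\[
y_+=(1+\gamma)\,\widetilde Y(\lceil(1-\gamma)t\rceil),\qquad y_-=(1-\gamma)\,\widetilde Y(t').
\]
These positive variables depend only on the rewards of $a$ after the $s$-th. They are therefore independent of $D$ and of the rewards of $b$. Since $\|\widetilde Y(n)-Y_a(n)\|_2\le\sigma_a\sqrt s/n$ and $s=o(t)$, Lemma~\ref{lem:walk}(i) gives
\begin{equation}\label{eq:y}
\|y_\pm\|_2\le\frac C{\sqrt t},\qquad
\E y_+\sim\frac{1+\gamma}{\sqrt{1-\gamma}}\,\sigma_a\sqrt{\frac2{\pi t}},\qquad
\E y_-\sim(1-\gamma)\,\sigma_a\sqrt{\frac2{\pi t'}} .
\end{equation}
The same lemma and \eqref{eq:share} give
\begin{equation}\label{eq:sandwich}
\P[y_-\ge Y_a(t')]\to0,\qquad\P[I_t=a,\ Y_{a,t}>y_+]\to0 .
\end{equation}
Let $G_\pm(n)=\#\{s\le j<n:m_b(j)<-y_\pm\}$ and $G_\pm=G_\pm(\infty)$. Since $y_\pm\ell=o_P(\sqrt r)$ and $s=o(r)$, Lemma~\ref{lem:walk}(ii) gives
\begin{equation}\label{eq:GU}
\max_{n\le\ell}|G_\pm(n)-U_b(n)|=o_P(r).
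\end{equation}

\emph{Step 2: the main term.} Let $\mathcal K_n$ be generated by the coins, the first $n$ rewards of $b$, and all rewards of the other actions. For $y=y_\pm$, fixed $v\ge0$ and deterministic $n\le\ell$, the bound \eqref{eq:g} gives
\begin{equation}\label{eq:UI}
\lambda^{-1}g_b(S_b(n)+yn,\,y,\,vr)\le C\lambda^{-1}y\big(\sqrt r+|S_b(n)|\big)+C\lambda^{-1}y^2\ell .
\end{equation}
The first term on the right is bounded in $L^2$, by \eqref{eq:y} and independence. The second has mean $O(\lambda)$. So the left side is uniformly integrable as $k\to\infty$.

Now let $v>0$. We have $D\in\mathcal K_s$ and $\P[G_\pm\le vr\mid\mathcal K_s]=g_b(S_b(s)+y_\pm s,\,y_\pm,\,vr)$. Here $S_b(s)+y_\pm s=o_P(\sqrt r)$ and $y_\pm\sqrt r=O_P(\lambda)$. By Lemma~\ref{lem:escape}(ii), this conditional probability is $(2y_\pm/\sigma_b)\sqrt{2vr/\pi}+o_P(\lambda)$. Uniform integrability and the independence of $D$ and $y_\pm$ yield
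\begin{equation}\label{eq:mainterm}
\P[D,\ G_\pm\le vr]=p_k(a)\,\frac2{\sigma_b}\sqrt{\frac{2vr}\pi}\;\E y_\pm+o(\lambda).
\end{equation}

\emph{Step 3: the upper bound.} Let $\Omega_1\in\mathcal G_{a,t}$ be the event that $D$ occurs and
\[
Y_{a,t}\le y_+,\qquad|G_+(N_b(t))-r|<\gamma r,\qquad M_b(t')-M_b(t)\le(\rho-1+\gamma)r .
\]
By Lemma~\ref{lem:challenger}, \eqref{eq:sandwich}, and \eqref{eq:GU} with $L$ arbitrary, $\P[H\setminus\Omega_1,\ I_t=a]\to0$. A change of incumbent from $a$ to $b$ requires that $b$ threatens. So by Lemma~\ref{lem:threat}(ii) and (iii), the event $H\setminus\Omega_1$ contributes $o(\lambda)$ to $J_k(a,b)$. If $\Omega_1$ occurs, $I_t=a$ and $b$ threatens, then
\[
(1-\gamma)r<G_+\le G_+(N_b(t))+\Gamma_b\le(\rho+2\gamma)r .
\]
By \eqref{eq:mainterm} and \eqref{eq:y},
\[
J_k(a,b)\le q_{ab}\,p_k(a)\,\frac{1+\gamma}{\sqrt{1-\gamma}}\big(\sqrt{\rho+2\gamma}-\sqrt{1-\gamma}\big)\lambda+o(\lambda).
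\]
Since $\gamma$ is arbitrary, the upper bound follows.

\emph{Step 4: the lower bound.} Let $\Theta=D\cap\{(1+4\gamma)r<G_-\le(\rho-4\gamma)r\}$. We show that, apart from three small events, $\Theta$ implies $I_t=a$ and $I_{t'}=b$.

First, the strong Markov property at the first $j\ge\ell$ with $m_b(j)<-y_-$, followed by the Cauchy--Schwarz inequality, gives
\[
\P[\Theta,\ G_->G_-(\ell)]\le\E\big[g_b(0,y_-,\rho r);\ G_-(\ell)\le\rho r\big]\le C\lambda\,\P[G_-(\ell)\le\rho r]^{1/2}.
\]
By \eqref{eq:GU} and the arcsine law for $U_b(\ell)/\ell$, this is at most $(\delta_L+o(1))\lambda$, where $\delta_L\to0$ as $L\to\infty$.

Second, let $\Omega_2$ be the event that all of the following hold:
\begin{enumerate}[label=(A\arabic*)]
\item $y_-<Y_a(t')$, and $|G_\pm(n)-U_b(n)|\le\gamma r/2$ for all $n\le\ell$;
\item $U_b(\min(N_b(t),\ell))\le(1+\gamma)r$;
\item if $N_b(t')\le\ell$, then $U_b(N_b(t'))\ge(\rho-\gamma)r$;
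\item if $N_b(t)\le\ell$, then $Y_{a,t}\le y_+$ and $Y_{a,t}<Y_{c,t}$ for all optimal $c\notin\{a,b\}$.
\end{enumerate}
The $\sigma$-field $\mathcal K_\ell$ determines all choices up to and including the $(\ell+1)$-th choice of $b$. Hence $\Omega_2\in\mathcal K_\ell$. By Step~1 and Lemma~\ref{lem:challenger}(ii) at $t$ and $t'$, we have $\P[D\setminus\Omega_2]\to0$. The uniform integrability in \eqref{eq:UI} therefore gives
\[
\P[D\setminus\Omega_2,\ G_-=G_-(\ell)]=\E\big[g_b(S_b(\ell)+y_-\ell,\,y_-,\,0);\ D\setminus\Omega_2\big]=o(\lambda).
\]

Third, by Lemma~\ref{lem:threat}(iii), $V\to0$ in probability and $V/\lambda$ is uniformly integrable. By Lemma~\ref{lem:threat}(ii), two actions threaten on $[t,t']$ with probability $o(\lambda)$.

Suppose now that $\Theta\cap\Omega_2$ occurs, that $G_-=G_-(\ell)$, and that at most one action threatens. By (A1),
\[
(1+3\gamma)r<U_b(\ell)<(\rho-3\gamma)r .
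\]
Then (A2) forces $N_b(t)<\ell$ and $U_b(\ell)-U_b(N_b(t))>2\gamma r$. By (A1), $G_+(\ell)>G_+(N_b(t))$, and so $Y_{b,t}>y_+$. With (A4), this gives $I_t=a$.

Next, (A3) forces $N_b(t')>\ell$. Since $G_-=G_-(\ell)$, it follows that
\[
Y_{b,t'}\le y_-<Y_a(t')\le Y_{a,t'} .
\]
By Lemma~\ref{lem:threat}(i), $b$ threatens. No optimal $c\notin\{a,b\}$ does, so each has $Y_{c,t'}>Y_{a,t'}$. Thus $I_{t'}=b$.

We conclude from \eqref{eq:mainterm} and \eqref{eq:y} that
\[
J_k(a,b)\ge q_{ab}\,p_k(a)\,(1-\gamma)\big(\sqrt{\rho-4\gamma}-\sqrt{1+4\gamma}\big)\sqrt{r/t'}-(\delta_L+o(1))\lambda .
\]
Since $\sqrt{r/t'}=\lambda_{k+1}/\sqrt\rho\le\lambda$, letting $L\to\infty$ and $\gamma\to0$ gives the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The limits in (a) and (b) do not depend on $T_0$, so it suffices to prove them for the restricted algorithm.

\begin{proof}[Proof of (a)]
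After round $T_0$, a suboptimal action is chosen with probability at most $\varepsilon_t$. The non-deterministic optimal actions are always challengers, so the first claim is Lemma~\ref{lem:challenger}(iii). The second follows from Lemma~\ref{lem:challenger}(ii) and Lemma~\ref{lem:walk}(iii).
\end{proof}

In the two remaining cases, Lemmas~\ref{lem:threat}(iii) and~\ref{lem:challenger}(iii) give
\begin{equation}\label{eq:follow}
\P[a_{t+1}=I_t]\to1 .
\end{equation}

\begin{proof}[Proof of (b)]
We may assume $|A^*|\ge2$. The terms of $\Lambda$ with $t_k\le t<t_{k+1}$ sum to at most $3\sqrt\rho\,\lambda_k$. Hence $\Lambda=\infty$ implies $\sum_kh_k=\infty$.

Let $Q$ be the matrix on $A^*$ with off-diagonal entries $q_{ab}$ and zero row sums. The product $w_aq_{ab}$ is symmetric in $a$ and $b$, so $wQ=0$. The incumbent is undefined at $t_k$ or $t_{k+1}$ with probability $O(t_k^{-1/2})=o(h_k)$. Therefore
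\[
p_{k+1}(b)-p_k(b)=\sum_{a\ne b}\big(J_k(a,b)-J_k(b,a)\big)+o(h_k).
\]
Put $C_0=2\sum_{a\ne b}q_{ab}$. By Proposition~\ref{prop:rate},
\[
\big\|p_{k+1}-p_k(\mathrm{Id}+h_kQ)\big\|_1\le C_0\big(h_k-h_{k+1}/\sqrt\rho\big)+o(h_k).
\]
Put $\kappa=|A^*|\min_{a\ne b}q_{ab}$. For large $k$, the matrix $\mathrm{Id}+h_kQ$ is stochastic and all its entries are at least $\kappa h_k/|A^*|$. So every row vector $f$ satisfies
\[
\|f(\mathrm{Id}+h_kQ)\|_1\le(1-\kappa h_k)\|f\|_1+\kappa h_k\Big|\sum_af_a\Big| .
\]
Apply this to $f=p_k-\P[H]w$, whose entries sum to $o(1)$. With $d_k=\|p_k-\P[H]w\|_1+C_0h_k/\sqrt\rho$, we get
\[
d_{k+1}\le(1-\kappa h_k)\,d_k+C_0(1-\rho^{-1/2})\,h_k+o(h_k).
\]
Since $h_k\to0$ and $\sum_kh_k=\infty$, this implies $\limsup_kd_k\le C_0(1-\rho^{-1/2})/\kappa$.

By \eqref{eq:dyadic}, the incumbent is constant on $[t_k,t_{k+1}]$ with probability $1-O(\lambda_k)$. Hence
\[
\limsup_{t\to\infty}\big|\P[H,\,I_t=a]-\P[H]\,w_a\big|\le C_0(1-\rho^{-1/2})/\kappa .
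\]
Neither $C_0$ nor $\kappa$ depends on $\rho$. Let $\rho\downarrow1$ and use \eqref{eq:follow}.
\end{proof}

\begin{proof}[Proof of (c)]
Since $\Lambda_s\to0$, \eqref{eq:dyadic} shows that almost surely $I_t$ is eventually defined and constant. This statement and \eqref{eq:follow} pass to the original algorithm as $T_0\to\infty$. Let $W$ be the final incumbent. Then $\P[a_t=W]\to1$.

It remains to show that $\P[W=a]>0$ for $a\in A^*$. Choose $\theta\in(0,1)$ so that every optimal action pays a reward in $[-1/\theta,-\theta]$ with positive probability, and every suboptimal mean is below $-\theta$. Consider the restricted algorithm with $T_0=K$. For $s>K$ put $n_0=s-K+1$, and let $H_s$ be the event that
\begin{itemize}
\item the first reward of each optimal $b\ne a$ lies in $[-1/\theta,-\theta]$;
\item the first $n_0$ rewards of $a$ are non-negative;
\item every exploration round up to $s$ selects $a$.
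\end{itemize}
On $H_s$, action $a$ is taken in rounds $K+1,\dots,s$. We have $H_s\in\mathcal F_s$ and $\P[H_s]>0$.

Given $H_s$, each optimal $b$ satisfies $-S_b(j)\le1/\theta+|S_b'((j-N_b(s))^+)|$, where $S_b'$ is the walk of its unobserved rewards. Therefore
\[
Y_b(n)\le\frac1{\theta n}+\max_{i\le n}\frac{|S_b'(i)|}n+\sup_{i\ge n}\frac{|S_b'(i)|}i .
\]
By Doob's inequality and Lemma~\ref{lem:walk}(i), $\E[Y_b(n)^2\mid H_s]\le C/n$, with $C$ independent of $s$. On $H_s$, suboptimal actions are taken at most $K+M(t)-M(s)$ times up to round $t\ge s$, and the coins after round $s$ are independent of $H_s$. The proof of Lemma~\ref{lem:threat}(iii) thus gives $\E[X_t^2\mid H_s]\le C/t$ for $t\ge s$. By Lemma~\ref{lem:threat}(i) and (ii), the Cauchy--Schwarz inequality and \eqref{eq:block},
\[
\P[I_s=a,\text{ but not }I_t=a\text{ for all }t\ge s\mid H_s]\le C\Lambda_s .
\]
On $H_s$ we also have $Y_a(1)=Y_a(n_0)$. So $Y_a(1)<\theta$ with conditional probability tending to one, and in that case $I_s=a$. For large $s$, therefore, the event
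\[
\{Y_a(1)<\theta\text{ and }I_t=a\text{ for all }t\ge s\}
\]
has positive probability. It is independent of the rewards of the suboptimal actions.

A random walk with negative drift stays non-positive forever with positive probability. So with positive probability the event above occurs and, in addition, $m_c(n)\le-\theta$ for all $n$ and all suboptimal $c$. The statistic of $a$ then always exceeds that of every suboptimal action. The original and restricted algorithms coincide, and $W=a$.
\end{proof}

\section{Failure of risk aversion under lock-in}\label{sec:reversal}
One might expect lock-in at least to favor the safer action. No exploration rate with $\Lambda<\infty$ guarantees this.

\begin{theorem}\label{thm:reversal}
Let $\varepsilon_t\to0$, $\sum_t\varepsilon_t=\infty$ and $\Lambda<\infty$. For every $\delta>0$ there is a problem with two actions and finitely supported rewards such that $F_a\succ F_b$ and
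\[
\lim_{t\to\infty}\P[a_t=b]\ge1-\delta .
\]
\end{theorem}

In the construction, the safer action is a lottery ticket. The riskier one is such a ticket combined with the sale of fair insurance against a rare loss. The premium keeps the riskier action ahead for a long time. When the safer action has been explored often enough to show its prize, a change of incumbent has already become unlikely.

\begin{proof}
Fix $\eta\in(0,1)$ and let $\nu\ge2/\eta$. For independent Bernoulli variables $\chi$ and $\chi'$ with means $1/\nu$ and $\eta/\nu$, let
\[
F_a=\text{law of }\ \nu\chi-1,\qquad F_b=\text{law of }\ (\nu\chi-1)+(\eta-\nu\chi').
\]
Both have mean zero, and $F_a\succ F_b$. Also $\sigma_a^2=\nu-1$, $\sigma_b^2\le2\nu\le4\sigma_a^2$, and $\E|\xi_a(1)|^3/\sigma_a^3\le\sqrt\nu$. Let $s=\min\{t:E_t\ge\eta\nu\}$.

We have $S_b(n)=(\eta-1)n+\nu Z_n$, where $Z$ is a walk with steps in $\{-1,0,1\}$. The ratio of its down-step and up-step probabilities is at most $\eta$. By the gambler's ruin formula, it ever reaches $-1$ with probability at most $\eta$. If it does not, $m_b(n)\ge\eta-1$ for all $n$.

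The first $1+M_a(s)$ rewards of $a$ all equal $-1$, except with probability at most $(1+E_s)/\nu\le\eta+2/\nu$. When both good events occur, $a$ is never exploited up to round $s$, and $Y_{a,s}=1>Y_{b,s}$. Thus
\[
\P[I_s=b]\ge1-2\eta-2/\nu .
\]

We now bound later changes uniformly in $\nu$. Let $t\ge s$. One of the two actions has been taken at least $t/2$ times, so $\E X_t^2\le8(\sigma_a^2+\sigma_b^2)/t\le40\sigma_a^2/t$. Put $M=M_a(2t)+E_{2t}$, so that $M\ge\eta\nu$ and $\E M=2E_{2t}$. By Lemma~\ref{lem:threat}(ii), Lemma~\ref{lem:escape}(iii) and the Cauchy--Schwarz inequality,
\[
\P[I_t=b,\ a\text{ threatens on }[t,2t]]\le\E\,g_a(0,X_t,M)\le C_1e^{C_1/\sqrt\eta}\,\frac{\E[X_t\sqrt M]}{\sigma_a}\le C_\eta\sqrt{\frac{E_{2t}}t},
\]
where $C_\eta$ depends only on $\eta$. Summing over $t=2^js$ and using \eqref{eq:block} gives
\[
\lim_{t\to\infty}\P[a_t=b]=\P[W=b]\ge1-2\eta-2/\nu-4C_\eta\Lambda_s .
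\]
Choose $\eta<\delta/2$. As $\nu\to\infty$ we have $s\to\infty$ and $\Lambda_s\to0$, which proves the claim.
\end{proof}

\begin{corollary}\label{cor:iff}
Let $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Then $\varepsilon$-Greedy is risk averse if and only if
\[
\sum_{t\ge1}\frac{\sqrt{\varepsilon_1+\dots+\varepsilon_t}}{t^{3/2}}=\infty .
\]
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:reversal}. For sufficiency let $F_a\succ F_b$, so that $\sigma_a<\sigma_b$. If the two actions are suboptimal, both limits are zero. Suppose they are optimal. If some optimal action is deterministic, Theorem~\ref{thm:main}(a) shows that the deterministic optimal actions share probability one equally and that $b$ has limit zero. Otherwise Theorem~\ref{thm:main}(b) gives the limits $w_a>w_b$.
\end{proof}

\section{Scope of the results}\label{sec:scope}
\paragraph{On the exploration rate} If $\varepsilon_t$ is of order $(\log t)^{-\beta}$ with $\beta>0$, the terms of $\Lambda$ are of order $t^{-1}(\log t)^{-\beta/2}$. Risk aversion then holds exactly for $\beta\le2$. Every rate of order $t^{-\alpha}$ with $0<\alpha\le1$ leads to lock-in. This includes the rate $1/t$ used in the simulations of $\varepsilon$-Greedy by \citet{HN24}. The preference they observe among risky actions therefore does not extend to all reward distributions.

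\paragraph{On regret} In any problem with a suboptimal action, expected regret up to round $t$ is at least a constant multiple of $E_t$. An exploration rate that achieves regret $O(t/(\log t)^{2+\delta})$ in one such problem, for some $\delta>0$, thus has $\Lambda<\infty$. So $\varepsilon$-Greedy can be risk averse in all problems only at the cost of nearly linear regret along a sequence of horizons.

\paragraph{What remains open} We do not compute the law of $W$ in Theorem~\ref{thm:main}(c). It may favor the safer action within special families, such as the Gaussian one. We also give no rate of convergence in Theorem~\ref{thm:main}(b). By \eqref{eq:dyadic} the incumbent changes only rarely, so the horizons involved can be very long.

\appendix
\section{Random walk estimates}
Let $S(n)$ be a random walk with $S(0)=0$, whose steps $\xi$ have mean zero and variance $\sigma^2\in(0,\infty)$. Define $m$, $Y$, $U$ and $g$ as in the main text. Let $B$ be a standard Brownian motion and $\Phi$ the standard normal distribution function. The first lemma collects consequences of Donsker's theorem.

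\begin{lemma}\label{lem:walk}
\begin{enumerate}[label=(\roman*)]
\item Almost surely $Y(n)$ is positive and its supremum is attained. We have $\E\sup_{j\ge n}m(j)^2\le4\sigma^2/n$. Moreover $\sqrt n\,Y(n)\Rightarrow\sigma|B_1|$ and $\sqrt n\,\E Y(n)\to\sigma\sqrt{2/\pi}$.
\item If $L$ is fixed and $v_r=o_P(\sqrt r)$ as $r\to\infty$, then $\#\{n\le Lr:|S(n)|\le v_r\}=o_P(r)$.
\item $U(n)/n$ converges in distribution to the arcsine law. Suppose that random indices $n_r$ satisfy $U(n_r)=r+o_P(r)$ on events $\Omega_r$, and that $v_r=o_P(\sqrt r)$. Then $\P[\Omega_r,\ S(n_r)\ge-v_r]\to0$. If $\P[\Omega_r]\to1$, then $r/n_r$ converges in distribution to the arcsine law.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The walk is negative infinitely often and $m(j)\to0$, which gives the first claim. The second is Doob's inequality for the reverse martingale $m(j)$. That inequality also shows that the indices $j\ge Ln$ contribute $O_P(L^{-1/2})$ to $\sqrt n\,Y(n)$. Donsker's theorem then gives $\sqrt n\,Y(n)\Rightarrow\sigma\sup_{u\ge1}(-B_u/u)$. By time inversion and reflection, this limit has the law of $\sigma|B_1|$. The means converge because the second moments are bounded.

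(ii) By the central limit theorem and dominated convergence,
\[
r^{-1}\,\E\,\#\{n\le Lr:|S(n)|\le\delta\sqrt r\}\to\int_0^L\P[\sigma|B_u|\le\delta]\dd u .
\]
The integral tends to zero with $\delta$.

(iii) Let $\mathcal U(u)$ be the time that $B$ spends below zero up to $u$. Since $B$ spends no time at zero, Donsker's theorem gives
\[
\big(S(\lfloor ru\rfloor)/(\sigma\sqrt r),\ U(\lfloor ru\rfloor)/r\big)_{u\ge0}\Rightarrow(B,\mathcal U)
\]
locally uniformly. By L\'evy's theorem, $\mathcal U(1)$ has the arcsine law.

Let $\alpha(v)=\inf\{u:\mathcal U(u)>v\}$, which is finite almost surely. The measure $\mathrm d\mathcal U$ is carried by $\{B<0\}$, so $B_{\alpha(v)}<0$ for almost every $v$. By scaling, $\P[B_{\alpha(v)}<0]$ does not depend on $v>0$. Hence $B_{\alpha(1)}<0$ almost surely, and $\alpha(1)$ is the only solution of $\mathcal U(u)=1$.

Choose $\gamma_r\to0$ with $\P[\Omega_r,\ |U(n_r)-r|>\gamma_rr]\to0$. In a Skorokhod representation, $n/r\to\alpha(1)$ and $S(n)/(\sigma\sqrt r)\to B_{\alpha(1)}<0$, uniformly over all $n$ with $|U(n)-r|\le\gamma_rr$. Both remaining claims follow, since $\P[\alpha(1)\le u]=\P[\mathcal U(u)\ge1]=\P[\mathcal U(1)\ge1/u]$.
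\end{proof}

\begin{lemma}\label{lem:escape}
\begin{enumerate}[label=(\roman*)]
\item There is a constant $C$, depending only on the law of $\xi$, such that $g(z,x,M)\le Cx(\sqrt{M+1}+z^+)$ for all $z\in\mathbb R$, $x>0$ and $M\ge0$.
\item If $M\to\infty$, $x\sqrt M\to0$ and $z/\sqrt M\to0$, then
\[
g(z,x,M)\sim\frac{2x}\sigma\sqrt{\frac{2M}\pi}.
\]
\item There is an absolute constant $C_1$ such that, if $\beta=\E|\xi|^3/\sigma^3<\infty$ and $M\ge1$, then
\[
g(0,x,M)\le C_1e^{C_1\beta/\sqrt M}\,x\sqrt M/\sigma .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=\#\{n\ge1:S(n)+xn<0\}$. It is finite almost surely, and $g(0,x,M)=\P[G\le M]$. The identity of \citet{Spitzer56} for the number of negative partial sums of a walk drifting to $+\infty$ states that
\[
\E e^{-qG}=e^{-\Psi},\qquad\Psi=\sum_{n\ge1}\frac{1-e^{-qn}}n\,\P[S(n)<-xn],\qquad q>0;
\]
see also \citet[Sections XII.7--8]{Feller71}. Put $y=x/\sigma$. We compare $\Psi$ with
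\[
\Psi_0=\int_0^\infty\frac{1-e^{-qu}}u\,\Phi(-y\sqrt u)\dd u=\log\frac{y+\sqrt{y^2+2q}}{2y}.
\]
To verify this formula, note that both sides vanish at $q=0$ and have derivative $\big(1-y/\sqrt{y^2+2q}\big)/(2q)$ in $q$. The integrand decreases in $u$ from the value $q/2$. So replacing the integral by the sum over $u=1,2,\dots$ changes it by at most $q/2$.

Let $\tau_n^2$ be the variance of $\xi\,1_{\{|\xi|\le\sqrt n\}}$. For the finitely many $n$ at which this is below $\sigma^2/4$, put $\tau_n=\sigma$ instead. Then $\sigma/2\le\tau_n\le\sigma$ and $\tau_n\to\sigma$. Let $\Delta_n=\sup_v|\P[S(n)<v\tau_n\sqrt n]-\Phi(v)|$. The Berry--Esseen theorem for the truncated steps gives, for large $n$,
\[
\Delta_n\le C\Big(n\,\P[|\xi|>\sqrt n]+\sqrt n\,\E\big[|\xi|;|\xi|>\sqrt n\big]+n^{-1/2}\,\E\big[|\xi|^3;|\xi|\le\sqrt n\big]\Big).
\]
After division by $n$, each of the three terms sums to at most a multiple of $\E\xi^2$, by Fubini's theorem. Hence $\sum_n\Delta_n/n<\infty$. Bounding $|\Phi(-x\sqrt n/\tau_n)-\Phi(-y\sqrt n)|$ by the mean value theorem, we obtain
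\[
|\Psi-\Psi_0|\le\frac q2+\sum_n(1-e^{-qn})\frac{\Delta_n}n+\sum_n\Big(\frac\sigma{\tau_n}-1\Big)\frac y{\sqrt n}\,e^{-y^2n/2}.
\]
For every $y>0$ we have $\sum_nyn^{-1/2}e^{-y^2n/2}\le\sqrt{2\pi}$. So the right side is bounded for $q\le1$, and it tends to zero as $q,y\to0$. With this control of the error,
\begin{equation}\label{eq:laplace}
\E e^{-qG}=e^{\Psi_0-\Psi}\,\frac{2y}{y+\sqrt{y^2+2q}} .
\end{equation}

\emph{The case $z=0$.} If $qM\le1$, then $\P[G\le M]\le e\,\E e^{-qG}$. Taking $q=1/(M+1)$ proves (i).

For (iii), take $q=1/M$. The Berry--Esseen theorem without truncation gives, with absolute constants,
\[
|\Psi-\Psi_0|\le\frac q2+C'\beta\sum_n\min(1,qn)\,n^{-3/2}\le\frac12+C''\beta\sqrt q ,
\]
and \eqref{eq:laplace} gives the claim.

For (ii), take $q=\theta/M$ with $\theta>0$ fixed. By \eqref{eq:laplace}, the Laplace transforms of the measures $\P[G/M\in\cdot\,]/(y\sqrt M)$ converge to $\sqrt{2/\theta}$. This is the transform of the measure with distribution function $2\sqrt{2v/\pi}$. By the extended continuity theorem \citep[Section XIII.1]{Feller71}, the distribution functions converge at every $v>0$. Take $v=1$.

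\emph{General $z$.} Let $z_1\le z_2$ and let $j\ge1$ be an integer. The strong Markov property at the first $n$ with $S(n)\ge z_2-z_1$ gives
\begin{equation}\label{eq:shift}
g(z_1,x,M+j)\ge\P\Big[\max_{n\le j}S(n)\ge z_2-z_1\Big]\,g(z_2,x,M).
\end{equation}
For $z\le0$, (i) follows by monotonicity. For $z>0$, use \eqref{eq:shift} with $z_1=0$, $z_2=z$ and $j=\lceil z^2\rceil+j_0$. If the constant $j_0$ is large enough, the central limit theorem bounds the probability away from zero, which proves (i).

For (ii), take $j=\lceil\gamma M\rceil$ with $\gamma\in(0,1)$ fixed. Then $\P[\max_{n\le j}S(n)\ge|z|]\to1$ by Donsker's theorem, and \eqref{eq:shift} yields
\[
(1-o(1))\,g(0,x,M-j)\le g(-|z|,x,M)\le g(z,x,M)\le g(|z|,x,M)\le(1+o(1))\,g(0,x,M+j).
\]
Apply the case $z=0$ to both ends and let $\gamma\to0$.
\end{proof}
\end{document}
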